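# Feasible Finite Differences under Stochastic Noise: Near-Quadratic Dimension Dependence for Smooth Optimization on Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many simulations can be run only at feasible points, which leaves little room for the widely spaced finite differences that noise requires. This paper considers an objective with a Lipschitz gradient on an arbitrary closed convex set in $\mathbb R^n$, observed with independent, unbiased noise of bounded variance. We describe a gradient projection method that evaluates only feasible points and reaches an approximately stationary point with high probability. Its evaluation count is quadratic in $n$, up to logarithms, and does not depend on the shape of the set. The exponent two cannot be lowered. Corresponding bounds are proved for convex and strongly convex objectives. The nonconvex method also tolerates a bias of about $1/n$ times the target accuracy, which is nearly optimal among methods that learn the set through polynomially many projections.

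## 1. Introduction

Classical optimization methods can often be made reliable in the presence of noise by safeguarding a few of their operations. Lou, Sun and Nocedal [16] develop this view for gradient projection. One of their guidelines is that the points in a finite difference must be spaced according to the noise level. Their analysis allows any closed convex feasible set $\Omega$ and assumes a bound on the gradient error. Their experiments use differences of independently sampled function values.

Such spacing presupposes that there is room to take the differences. When the constraints are *unrelaxable*, the objective cannot be evaluated outside $\Omega$, and near a sharp corner there may be almost no room. This raises the question of how many more evaluations are then needed.

Two established ways of keeping the samples feasible are the following.

1. Interpolate on a well-poised set of feasible points, as Hough and Roberts [8] do for exact values. The error bounds multiply the truncation error by a power of $n$.
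2. Sample on a ball or ellipsoid contained in $\Omega$, as in bandit optimization [6, 7, 22]. Such an ellipsoid can be $n$ times smaller than the region being modeled.

On a general convex body, the second approach reaches accuracy $\eta$ with about $n^3/\eta^2$ evaluations for smooth strongly convex objectives [7], and $n^3/\eta^3$ for smooth convex ones [22]. Without the feasibility restriction, $n^3$ is replaced by $n^2$, and the nonconvex rate is $n^2/\eta^3$ for the squared gradient norm; see [1, 15, 23].

The closest earlier result is due to Ito [9]. He obtains the factor $n^2$ for smooth strongly convex problems whose minimizer lies in the interior of $\Omega$, and $n^3$ in general. A recent preprint [24] gives a bound $n^a/\eta^2$ with $a<3$ for general convex objectives on any body. For that larger class, $a$ cannot be less than $5/2$ [15].

### 1.1. Contributions of the Paper

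We obtain the factor $n^2$ on every closed convex set, wherever the solution lies. Suppose that the gradient is $L$-Lipschitz on $\Omega$, and that the noise is independent and unbiased with variance at most $\sigma^2$. We prove the following bounds, shown without logarithmic factors.

| Objective | Guarantee | Feasible evaluations |
|---|---|---|
| nonconvex | $\psi(x)\le\eta$ with high probability | $(n+n^2\sigma^2/\eta^2)(1+F_0/\eta)$ |
| convex | $\mathbb Ef(x)-f^*\le\eta$ | $nM^2D^2/\eta^2+n^2\sigma^2LD^2/\eta^3$ |
| $\mu$-strongly convex | $\mathbb Ef(x)-f^*\le\eta$ | $nM^2/(\mu\eta)+n^2\sigma^2L/(\mu\eta^2)$ |

Here $\psi$ is the stationarity measure of [16], $F_0$ is the initial optimality gap, $M$ bounds the gradient, and $D$ bounds the initial distance to a solution. The second row assumes $\eta\le\min\{MD,LD^2\}$, and the third assumes $\eta\le M^2/\mu$. The methods are given $L$ and $\sigma$, and also $M,D,\mu$ where these appear.

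The noise terms agree with the unconstrained rates quoted above. We verify that the factor $n^2\sigma^2/\eta^2$ is necessary. We do not claim that the additional factor $F_0/\eta$ is optimal.

The main idea is to sample from a Gaussian that is feasible with high probability, although it extends far beyond any inscribed ellipsoid. This is made possible by two results in convex geometry, due to Bizeul and Klartag [2] and to E. Milman [17]. Our contribution is to turn them into a gradient approximation that is accurate along all feasible steps at once, and into the bounds in the table.

### 1.2. Organization of the Paper

Section 2 describes the noise model, and Section 3 illustrates the idea on a simplex. The algorithms are presented in Section 4 and analyzed in Section 5. Section 6 gives lower bounds, and Section 7 contains final remarks.

## 2. Noise and Stationarity

We consider the problem $\min_{x\in\Omega}f(x)$ and write $g=\nabla f$. An evaluation at $y\in\Omega$ returns
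$$\tilde f(y)=f(y)+\Delta(y).$$
The error $\Delta(y)$ is drawn afresh at each call, from a distribution that may depend on $y$. This is the sample inconsistent regime of [16]. We write $\tilde f_m(y)$ for the average of $m$ calls at $y$, and count it as $m$ evaluations.

Following [16], with steplength $1/L$, we measure stationarity by
$$\psi(x)=-g(x)^Tp(x),\qquad p(x)=P_\Omega[x-g(x)/L]-x.$$
We use two standard properties of the projection. For $x\in\Omega$ and any vector $z$, the step $p=P_\Omega[x-z/L]-x$ satisfies
$$L\|p\|^2\le-z^Tp,\qquad p=\arg\max_{x+p'\in\Omega}\Big\{-z^Tp'-\tfrac L2\|p'\|^2\Big\}.\tag{2.1}$$
Without constraints, $\psi(x)=\|g(x)\|^2/L$.

As observed in [8], a gradient approximation needs to be accurate only along feasible steps. Let $B(x,R)$ be the closed Euclidean ball. For $K=\Omega\cap B(x,R)$, we measure errors by
$$\|z\|_*=\max_{y,y'\in K}z^T(y-y')\le2R\|z\|.$$
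Throughout, $G$ is a standard Gaussian vector in $\mathbb R^n$, and $C$ denotes an absolute constant.

## 3. Case Study: Differencing in a Simplex

Let $K$ be a regular simplex with circumradius $R$, so that its inradius is $R/n$. Suppose that we estimate a linear function from $N$ central differences along random displacements with covariance $S$. The resulting error has covariance of order $\sigma^2S^{-1}/N$.

For displacements on the inscribed sphere, $S=R^2I/n^3$. The error in the value predicted at a vertex is then of order $\sigma n^{3/2}/\sqrt N$, which leads to a cubic evaluation count.

Now take Gaussian displacements with $S=R^2I/(4n^2\ln(n+1))$. Each of the $n+1$ facets is crossed with probability at most $(n+1)^{-2}$, so nearly all samples are feasible. Yet they are longer by a factor of order $\sqrt{n/\ln n}$, and the count becomes nearly quadratic.

This calculation relies on the simplex having few facets and few vertices. Lemma 5.4 replaces both properties for an arbitrary convex body.

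## 4. Gradient Projection Methods with Feasible Differences

### 4.1. Choosing the Sampling Distribution

Let $c_K$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K=\Omega\cap B(x,R)$. We use any approximations $c,\hat\Sigma$ such that
$$\|\Sigma^{-1/2}(c-c_K)\|\le\tfrac12,\qquad\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma.\tag{4.1}$$
Given a parameter $q\ge1$, define
$$\gamma=C_0\big(\ln^2(n+2)+\ln q\big),\qquad N=\lceil\gamma^8nq^2\rceil,\qquad S=\Big(64\gamma^2\hat\Sigma^{-1}+\frac n{R^2}I\Big)^{-1}.\tag{4.2}$$
The first term in $S^{-1}$ keeps the samples feasible. The second limits the variance caused by the curvature of $f$.

The absolute constant $C_0\ge2$ is chosen large enough that Lemma 5.4 holds and that, for all $n$ and $q$,
$$\frac{\sqrt{\ln N}}\gamma\le10^{-5},\qquad N^2e^{-\gamma^2/4}\le10^{-5}.\tag{4.3}$$
This is possible because $\gamma\ge C_0$ and $\ln N\le\ln2+8\ln\gamma+2\gamma/C_0$.

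### 4.2. Finite Difference Gradient Approximation

The approximation has two stages. A least-squares fit first removes most of the linear part of $f$, which may be arbitrarily large. A Gaussian smoothing estimator [20] is then applied to the remainder.

**Algorithm 1 (FD-G). Feasible Gaussian Differences.** Input: $x\in\Omega$ and $R>0$.

1. Form $K,c,S,N$ with $q=1$. Set $\tau=LR^2$ and $m=\max\{1,\lceil n\sigma^2/\tau^2\rceil\}$.
2. Draw independent $w_1,\dots,w_{2N}\sim\mathcal N(0,S)$. If some point $c\pm w_l$ lies outside $K$, return the zero vector.
3. Compute $d_l=\frac12[\tilde f_m(c+w_l)-\tilde f_m(c-w_l)]$ for each $l$.
4. Let $g_0$ minimize $\sum_{l\le N}(d_l-z^Tw_l)^2$ over $z$.
5. Return $\hat g=g_0+\frac1N\sum_{l>N}(d_l-g_0^Tw_l)S^{-1}w_l$.

To raise the probability of success we use *median selection* [18]. Among an odd number of candidates, it picks one whose median distance to all the candidates is smallest.

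### 4.3. The Gradient Projection Method

**Algorithm 2 (GP-G).** Input: $x_0\in\Omega$, $\eta>0$ and $\delta\in(0,1)$. Set $R=\sqrt{\eta/L}/660$. For $k=0,1,\dots$:

1. Let $J_k$ be the least odd integer that is at least $8\ln((k+1)(k+2)/\delta)$. Run Algorithm 1 at $(x_k,R)$ independently $J_k$ times.
2. Obtain $\tilde g_k$ by median selection in $\|\cdot\|_*$. The distances may be underestimated by a factor of at most two.
3. Set $\tilde p_k=P_\Omega[x_k-\tilde g_k/L]-x_k$.
4. If $-\tilde g_k^T\tilde p_k\le2\eta/9$, return $x_k$. Otherwise set $x_{k+1}=x_k+\tilde p_k$.

Computing (4.1) requires no evaluations of $f$, and our theorems assume that (4.1) holds. It can also be done efficiently if a ball $B(z,r)\subset\Omega$ is known. Contracting this ball toward $x_k$ gives a ball inside $K$, and $P_\Omega$ provides a membership test. Random walks [11] then produce (4.1) with any prescribed failure probability $\delta'$. The work is polynomial in $n$, $1/\delta'$ and $\ln(2+(R+\|x_k-z\|)/r)$. The distances in step 2 require only approximate linear optimization over $K$.

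## 5. Convergence Analysis

We make three assumptions.

**Assumption 5.1.** The set $\Omega\subset\mathbb R^n$ is closed and convex with nonempty interior, and $f^*=\inf_\Omega f>-\infty$.

**Assumption 5.2.** The function $f$ is continuously differentiable, and $\|g(x)-g(y)\|\le L\|x-y\|$ for $x,y\in\Omega$.

**Assumption 5.3.** For all $y\in\Omega$, $\operatorname{Var}\Delta(y)\le\sigma^2$ and $|\mathbb E\Delta(y)|\le\epsilon_b$.

A set with empty interior is handled by working in its affine hull. The noise need not be bounded. The case $\sigma=0$ describes deterministic error.

We begin with the geometric facts on which the analysis rests.

**Lemma 5.4.** *Let $K_0\subset\mathbb R^n$ be a convex body whose uniform distribution has mean zero and identity covariance. Let $\rho(y)=\inf\{t>0:y\in tK_0\}$. If $C_0$ is large enough, then:*

1. *$B(0,1)\subset K_0$, so that $\rho$ is 1-Lipschitz (Kannan, Lovász and Simonovits [10]);*
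2. *$\mathbb E\max_{y\in K_0}G^Ty\le C_0\,n\ln^2(n+2)$ (E. Milman [17]);*
3. *$\mathbb E\rho(G)\le C_0\ln(n+2)$ (Bizeul and Klartag [2]).*

No symmetry of $K_0$ is assumed. Appendix A derives parts 2 and 3 in this form from published results.

We also use the Gaussian concentration and Poincaré inequalities. If $\phi$ is $s$-Lipschitz, then
$$\operatorname{Var}\phi(G)\le s^2,\qquad\mathbb P\big(\phi(G)>\mathbb E\phi(G)+u\big)\le e^{-u^2/(2s^2)}.$$
By Jensen's inequality, the mean of a convex function of a centered Gaussian is monotone in its covariance.

In what follows, $w\sim\mathcal N(0,S)$, $v=S^{-1}w$ and $W=48\gamma^2n$.

**Lemma 5.5.** *We have*
$$\mathbb P(c+w\notin K)\le e^{-\gamma^2},\qquad\|S\|\le R^2/n,\qquad(\mathbb E\|v\|_*^2)^{1/2}\le W.$$

*Proof.* Apply Lemma 5.4 to $K_0=\Sigma^{-1/2}(K-c_K)$. Since $S\preceq\Sigma/(32\gamma^2)$, the Gaussian vector $w'=\sqrt{32}\,\gamma\,\Sigma^{-1/2}w$ has covariance at most $I$. Hence $\mathbb E\rho(w')\le\gamma$.

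If $c+w\notin K$, then (4.1) and the subadditivity of $\rho$ give $\rho(w')>\sqrt8\,\gamma$. This event has probability at most $e^{-(\sqrt8-1)^2\gamma^2/2}\le e^{-\gamma^2}$. The bound on $\|S\|$ is immediate from (4.2).

The vector $v$ has covariance $S^{-1}\preceq128\gamma^2\Sigma^{-1}+nR^{-2}I$. Therefore
$$\mathbb E\|v\|_*\le\sqrt{128}\,\gamma\,\mathbb E\|\Sigma^{-1/2}G\|_*+\frac{\sqrt n}R\,\mathbb E\|G\|_*\le2\sqrt{128}\,\gamma^2n+2n\le24\gamma^2n.$$
As a function of a standard Gaussian vector, $\|v\|_*$ has Lipschitz constant
$$\max_{y,y'\in K}\big(\mathbb E(v^T(y-y'))^2\big)^{1/2}\le\sqrt{\pi/2}\;\mathbb E\|v\|_*.$$
The Poincaré inequality gives $\mathbb E\|v\|_*^2\le(1+\pi/2)(\mathbb E\|v\|_*)^2\le W^2$. ∎

The error of a single difference is not Gaussian, and the noise in it may depend on the direction sampled. The next lemma compares it with a Gaussian of random scale. Let $Z=U^{-1/2}v$, where $U$ is uniform on $(0,1)$ and independent of $v$.

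**Lemma 5.6.** *Let $r:\mathbb R^n\to\mathbb R$ be odd, and suppose that $z\mapsto r(S^{1/2}z)$ is $s$-Lipschitz. Let $e$ be a random variable with $|\mathbb E[e\mid w]|\le b$ and $\operatorname{Var}(e\mid w)\le s^2$. Put*
$$\xi=(r(w)+e)v-\mathbb E\nabla r(w).$$
*For every convex function $\Phi$ that is 1-Lipschitz with respect to $\|\cdot\|_*$,*
$$\mathbb E\Phi(\xi)\le\mathbb E\Phi(4\gamma sZ)+W\big(b+4se^{-\gamma^2/4}\big).\tag{5.1}$$
*Moreover, independent copies $Z_1,\dots,Z_N$ of $Z$ satisfy*
$$\mathbb E\|Z_1+\dots+Z_N\|_*\le3W\sqrt{N\ln N}.\tag{5.2}$$

*Proof.* Let $r_0$ be $r(w)$ clipped to $[-\gamma s,\gamma s]$, and let $r_1=r(w)-r_0$. Since $r(w)$ has mean zero, concentration gives
$$\mathbb Er_1^2\le\int_0^\infty4u\,e^{-(\gamma s+u)^2/(2s^2)}\,du\le4s^2e^{-\gamma^2/2}.$$
Put $e_1=\mathbb E[e\mid w]$ and $d=r_0+e-e_1$. Gaussian integration by parts gives $\mathbb E\nabla r(w)=\mathbb E[r(w)v]$, and hence
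$$\xi=\big(dv-\mathbb E[dv]\big)+\big(r_1v-\mathbb E[r_1v]\big)+e_1v.$$
By the Cauchy–Schwarz inequality, the last two terms together have expected norm at most $W(4se^{-\gamma^2/4}+b)$.

For the first term, let $X=dv$, let $X'$ be an independent copy, and let $\varsigma$ be an independent random sign. Convexity yields
$$\mathbb E\Phi(X-\mathbb EX)\le\mathbb E\Phi(X-X')=\mathbb E\Phi(\varsigma(X-X'))\le\mathbb E\Phi(2\varsigma dv).$$
Fix $w$. The function $\phi(t)=\frac12[\Phi(2tv)+\Phi(-2tv)]$ is even and convex, so it is nondecreasing in $|t|$. Also $\mathbb E[d^2\mid w]\le(\gamma^2+1)s^2\le(2\gamma s)^2$, which implies
$$\mathbb P(|d|>t\mid w)\le\min\{1,(2\gamma s/t)^2\}=\mathbb P(2\gamma sU^{-1/2}>t).$$
It follows that $\mathbb E[\phi(d)\mid w]\le\mathbb E_U\,\phi(2\gamma sU^{-1/2})$. Averaging over $w$ and using the symmetry of $v$ proves (5.1).

Given $U_1,\dots,U_N$, the sum in (5.2) is distributed as $(\sum_lU_l^{-1})^{1/2}v$. Separating the terms with $U_l\le1/N$ gives
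$$\mathbb E\Big(\sum_lU_l^{-1}\Big)^{1/2}\le\Big(N\int_{1/N}^1\frac{du}u\Big)^{1/2}+N\int_0^{1/N}\frac{du}{\sqrt u}=\sqrt{N\ln N}+2\sqrt N.$$
Since $N\ge3$, this proves (5.2). ∎

### 5.1. Accuracy of the Gradient Approximation

**Theorem 5.7.** *Suppose that Assumptions 5.1–5.3 hold and that $\epsilon_b\le\tau/W$, where $\tau=LR^2$. Algorithm 1 makes at most $C\gamma^8(n+n^2\sigma^2/\tau^2)$ evaluations, all in $\Omega\cap B(x,R)$. With probability at least $3/4$,*
$$\|\hat g-g(x)\|_*\le22\tau.$$

*Proof.* The algorithm makes at most $4Nm$ evaluations, which gives the count. Write $g=g(x)$ and $s=\tau/\sqrt n$.

The function $h(y)=f(y)-g^Ty$ is $LR$-Lipschitz on $K$. Extend it to $\mathbb R^n$ with the same Lipschitz constant. We analyze an ideal run that omits the test in step 2 and receives the value $g^Ty+h(y)$ at any $y\notin K$. By Lemma 5.5, the actual and ideal runs agree except with probability $4Ne^{-\gamma^2}$.

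In the ideal run,
$$d_l=g^Tw_l+r(w_l)+e_l,\qquad r(w)=\tfrac12[h(c+w)-h(c-w)].$$
The function $r$ is odd, and $r(S^{1/2}\,\cdot)$ is $s$-Lipschitz because $\|S\|\le R^2/n$. The errors satisfy $|\mathbb E[e_l\mid w_l]|\le\epsilon_b\le s$ and $\operatorname{Var}(e_l\mid w_l)\le\sigma^2/m\le s^2$.

**Stage 1.** We have $\mathbb E(r(w_l)+e_l)^2\le(2s)^2+s^2=5s^2$. By Markov's inequality, the vector of the first $N$ residuals has length at most $10s\sqrt N$ with probability at least $0.95$.

Let $\Gamma$ be the $N\times n$ standard Gaussian matrix with rows $(S^{-1/2}w_l)^T$. Its least singular value is at least $\sqrt N-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$ [4]. Since $N\ge16n$, it is at least $\sqrt N/2$ except with probability $e^{-N/32}$.

The vector $\Gamma S^{1/2}(g_0-g)$ is an orthogonal projection of the residual vector. On these two events, therefore,
$$\|S^{1/2}(g_0-g)\|\le20s.$$

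**Stage 2.** Fix such a $g_0$. Lemma 5.6 applies to the odd function $r(w)+(g-g_0)^Tw$, with $21s$ in place of $s$. In the notation of that lemma,
$$\hat g=g+\mathbb E\nabla r(w)+\frac1N\sum_{l>N}\xi_l.$$
Use (5.1) to replace the independent vectors $\xi_l$ one at a time, and then apply (5.2). This gives
$$\begin{aligned}\mathbb E\Big\|\frac1N\sum_{l>N}\xi_l\Big\|_*&\le252\,\gamma sW\sqrt{\frac{\ln N}N}+W\epsilon_b+84\,Wse^{-\gamma^2/4}\\&\le\tau\Big(12096\,\frac{\sqrt{\ln N}}\gamma+1+4032\,Ne^{-\gamma^2/4}\Big)\le2\tau,\end{aligned}$$
where the last step uses (4.3). The norm on the left is thus at most $20\tau$ with probability at least $0.9$.

Finally, $\|\mathbb E\nabla r(w)\|_*\le2R\cdot LR=2\tau$. The total failure probability is at most $0.15+e^{-N/32}+4Ne^{-\gamma^2}<1/4$. ∎

The last step explains why curvature is harmless. The truncation error $\mathbb E\nabla r(w)$ is an average of gradient differences, so it is not amplified by the conditioning of $S$.

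**Lemma 5.8.** *Let $J$ be odd. Suppose that each of $J$ independent candidates lies within distance $a$ of a fixed point with probability at least $3/4$. With probability at least $1-e^{-J/8}$, median selection returns a candidate within $3a$ of that point. If distances are underestimated by a factor of at most two, the same holds with $5a$.*

*Proof.* By Hoeffding's inequality, with the stated probability a majority of the candidates lie within $a$ of the point. Each of them has median distance at most $2a$. The selected candidate is therefore within $2a$, or $4a$ in the inexact case, of a majority of the candidates. The two majorities intersect. ∎

### 5.2. Nonconvex Objectives

We can now establish the main result.

**Theorem 5.9.** *Suppose that Assumptions 5.1–5.3 hold and that*
$$\epsilon_b\le\frac\eta{C_1\,n\ln^4(n+2)},\qquad C_1=48\cdot660^2\,C_0^2.$$
*Let $T=1+36(f(x_0)-f^*)/\eta$. Algorithm 2 evaluates $f$ only in $\Omega$. With probability at least $1-\delta$, it returns a point $x$ with $\psi(x)\le\eta$ after at most $T$ iterations and at most*
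$$C\Big(n+\frac{n^2\sigma^2}{\eta^2}\Big)\,T\,\ln^{16}(n+2)\,\ln\frac{T+1}\delta$$
*evaluations.*

*Proof.* Here $\tau=LR^2=\eta/660^2$, so the hypothesis on $\epsilon_b$ is that of Theorem 5.7. By that theorem and Lemma 5.8, the bound $\|\tilde g_k-g(x_k)\|_*\le110\tau$ fails at iteration $k$ with probability at most $\delta/((k+1)(k+2))$. These probabilities sum to at most $\delta$. Assume that the bound holds at every iteration.

Put $\theta=110^2\tau=\eta/36$. If $x_k+p\in\Omega$, then shortening $p$ to length at most $R$ gives a point of $K$. Hence
$$|(\tilde g_k-g(x_k))^Tp|\le110\tau\max\{1,\|p\|/R\}\le\theta+\tfrac L4\|p\|^2.\tag{5.3}$$
Let $\tilde\psi_k=-\tilde g_k^T\tilde p_k$. The stopping test reads $\tilde\psi_k\le8\theta$.

**Case 1:** $\tilde\psi_k>8\theta$. By Assumption 5.2, (5.3) and (2.1),
$$f(x_{k+1})-f(x_k)\le-\tilde\psi_k+\theta+\tfrac34L\|\tilde p_k\|^2\le-\tfrac14\tilde\psi_k+\theta<-\theta.$$
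This case occurs at most $(f(x_0)-f^*)/\theta=T-1$ times.

**Case 2:** $\tilde\psi_k\le8\theta$. Let $p=p(x_k)$. The maximizing property in (2.1) gives $-\tilde g_k^Tp-\frac L2\|p\|^2\le8\theta$. Together with (5.3) and (2.1), this yields
$$\psi(x_k)\le9\theta+\tfrac34L\|p\|^2\le9\theta+\tfrac34\psi(x_k).$$
Thus $\psi(x_k)\le36\theta=\eta$.

The evaluation count follows from Theorem 5.7 and the definition of $J_k$. ∎

### 5.3. Convex Objectives

For convex problems it is more efficient to average the noise across iterations. We fix one set $K$ and contract its sampling distribution toward each iterate. The next lemma shows that a contraction by the factor $t$ causes an error of order $t^2$ only, even when the solution is on the boundary.

**Lemma 5.10.** *Let $f$ be convex and satisfy Assumption 5.2. Suppose that $K=\Omega\cap B(x_0,D)$ contains a minimizer $x^*$ of $f$ on $\Omega$. For $y,u\in K$ and $0<t\le\frac12$,*
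$$g\big((1-t)y+tu\big)^T(y-x^*)\ge\tfrac12(f(y)-f^*)-8Lt^2D^2.$$

*Proof.* Write $f=f^*+\ell+h$, where $\ell(y)=g(x^*)^T(y-x^*)$. On $\Omega$ we have $\ell\ge0$ and $0\le h(y)\le\frac L2\|y-x^*\|^2$.

Put $z=y+t(u-y)$ and $z^*=x^*+t(u-x^*)$. Then $h(z^*)\le2Lt^2D^2$. The point $2z-y$ lies in $K$, and smoothness gives
$$h(y)+h(2z-y)-2h(z)\le4Lt^2D^2.$$
Since $h\ge0$, it follows that $h(z)\ge\frac12h(y)-2Lt^2D^2$. By convexity,
$$(1-t)\,g(z)^T(y-x^*)\ge f(z)-f(z^*)\ge(1-t)\ell(y)+\tfrac12h(y)-4Lt^2D^2.$$
Dividing by $1-t\in[\frac12,1]$ completes the proof. ∎

The method below is dual averaging [19], with artificial perturbations standing in for the noise of future iterations. This device is the random playout of Rakhlin, Shamir and Sridharan [21].

**Algorithm 3 (GP-G-avg).** Input: $x_0\in\Omega$, $D$, $M$ and $\eta$. Form $K,c,S,\gamma,N$ at $x_0$, with $R=D$ and $q=MD/\eta$. Set $\theta_1=0$ and
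$$t=\frac18\sqrt{\frac\eta{LD^2}},\qquad s=\frac{MD}{\sqrt n},\qquad m=\max\Big\{1,\Big\lceil\frac{\sigma^2}{t^2s^2}\Big\rceil\Big\},\qquad\alpha=\frac D{M\sqrt N}.$$
Let $H_k$ denote a sum of $N-k+1$ independent copies of $4\gamma sZ$. For $k=1,\dots,N$:

1. Let $y_k$ be the average of $P_K[x_0-\alpha(\theta_k+H_k)]$ over $N$ fresh draws of $H_k$.
2. Draw $w_k\sim\mathcal N(0,S)$. If either point $c\pm w_k$ lies outside $K$, return $x_0$.
3. With $z_\pm=(1-t)y_k+t(c\pm w_k)$, set
$$\theta_{k+1}=\theta_k+\frac{\tilde f_m(z_+)-\tilde f_m(z_-)}{2t}\,S^{-1}w_k.$$

Return $\bar x=\frac1N\sum_ky_k$.

**Theorem 5.11.** *Suppose that Assumptions 5.1–5.3 hold with $\epsilon_b=0$, and that $f$ is convex. Suppose that $K=\Omega\cap B(x_0,D)$ contains a minimizer and that $\|g\|\le M$ on $K$. For $0<\eta\le\min\{MD,LD^2\}$, Algorithm 3 achieves $\mathbb Ef(\bar x)-f^*\le\eta$ with at most*
$$C\gamma^8\Big(\frac{nM^2D^2}{\eta^2}+\frac{n^2\sigma^2LD^2}{\eta^3}\Big)$$
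*evaluations, all in $\Omega$.*

*Proof.* The algorithm makes at most $2Nm$ evaluations, which gives the count.

The function $\varphi_k(u)=f((1-t)y_k+tu)/t$ is $M$-Lipschitz on $K$. Extend it to $\mathbb R^n$ with the same constant. As before, consider the ideal run that omits the test in step 2 and uses this extension outside $K$.

Conditionally on the past and on $y_k$, we have
$$\theta_{k+1}=\theta_k+\bar g_k+\xi_k,\qquad\bar g_k=\mathbb E_w\nabla\varphi_k(c+w).$$
Here $\|\bar g_k\|\le M$, and $\xi_k$ is as in Lemma 5.6 with $b=0$. In particular, $\xi_k$ has mean zero.

Lemma 5.10 applies to $\nabla\varphi_k(c+w)$ whenever $c+w$ is interior to $K$. The remaining event has probability at most $e^{-\gamma^2}$. Since $f(y_k)-f^*\le2MD$ and $\|y_k-x^*\|\le 2D$,
$$\bar g_k^T(y_k-x^*)\ge\tfrac12(f(y_k)-f^*)-\tfrac\eta8-3MDe^{-\gamma^2}.\tag{5.4}$$

Next define
$$\Psi(\theta)=\max_{y\in K}\Big\{-\theta^T(y-x_0)-\frac{\|y-x_0\|^2}{2\alpha}\Big\},\qquad\Psi_k(\theta)=\mathbb E\Psi(\theta+H_k),$$
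with $H_{N+1}=0$. These functions are convex and 1-Lipschitz for $\|\cdot\|_*$. Their gradients are $\alpha$-Lipschitz in the Euclidean norm, because $\nabla\Psi(\theta)=x_0-P_K[x_0-\alpha\theta]$.

The point $\bar y_k=x_0-\nabla\Psi_k(\theta_k)$ is the conditional mean of $y_k$, and $\mathbb E\|y_k-\bar y_k\|\le D/\sqrt N$. Put $\beta=4Wse^{-\gamma^2/4}$. Applying (5.1) conditionally to $\Phi=\Psi_{k+1}(\theta_k+\bar g_k+\cdot)$ gives
$$\begin{aligned}\mathbb E\Psi_{k+1}(\theta_{k+1})&\le\mathbb E\Psi_k(\theta_k+\bar g_k)+\beta\\&\le\mathbb E\Psi_k(\theta_k)-\mathbb E\,\bar g_k^T(\bar y_k-x_0)+\tfrac12\alpha M^2+\beta.\end{aligned}$$

We sum these inequalities over $k$. At the start, (5.2) gives $\Psi_1(0)\le12\gamma sW\sqrt{N\ln N}$. At the end, choosing $y=x^*$ in the definition of $\Psi$ gives
$$\mathbb E\Psi(\theta_{N+1})\ge-\sum_k\mathbb E\,\bar g_k^T(x^*-x_0)-\frac{D^2}{2\alpha}.$$
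Replacing $\bar y_k$ by $y_k$ costs at most $MD/\sqrt N$ per iteration. We obtain
$$\frac1N\sum_k\mathbb E\,\bar g_k^T(y_k-x^*)\le\frac{2MD}{\sqrt N}+12\gamma sW\sqrt{\frac{\ln N}N}+\beta\le\eta\Big(578\,\frac{\sqrt{\ln N}}\gamma+192\,Ne^{-\gamma^2/4}\Big).$$

By (4.3), (5.4) and convexity, the ideal run satisfies $\mathbb Ef(\bar x)-f^*\le\eta/2$. The actual run differs from it with probability at most $2Ne^{-\gamma^2}$. This adds at most $4NMDe^{-\gamma^2}\le\eta/2$ to the expected gap. ∎

**Corollary 5.12.** *Suppose that Assumptions 5.1–5.3 hold with $\epsilon_b=0$, that $f$ is $\mu$-strongly convex, and that $\|g\|\le M$ on $\Omega$. For $0<\eta\le M^2/\mu$, a point $x\in\Omega$ with $\mathbb Ef(x)-f^*\le\eta$ can be found with*
$$\Big(\frac{nM^2}{\mu\eta}+\frac L\mu\,\frac{n^2\sigma^2}{\eta^2}\Big)\operatorname{polylog}\Big(n,\frac{M^2}{\mu\eta}\Big)$$
*evaluations, all in $\Omega$.*

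*Proof.* Every feasible point is within $D=M/\mu$ of $x^*$ and has optimality gap at most $M^2/\mu$.

Given a center within $D$ of $x^*$, apply Theorem 5.11 with accuracy $\mu D^2/288$. By strong convexity and Markov's inequality, the output is within $D/6$ of $x^*$ with probability at least $3/4$. Median selection in the Euclidean norm then gives a new center within $D/2$ of $x^*$, by Lemma 5.8.

Halve $D$ in this way until $\eta\le\mu D^2<4\eta$. Logarithmically many candidates per stage make the total failure probability at most $\mu\eta/(2M^2)$. A last application of Theorem 5.11, with accuracy $\eta/2$, gives the claimed expected gap.

Up to logarithms, the stage with radius $D$ costs $nM^2/(\mu D)^2+n^2\sigma^2L/(\mu^3D^4)$ evaluations. These costs form geometric series, and summing them gives the bound. ∎

## 6. Limits on the Attainable Accuracy

We first confirm that the quadratic dependence is necessary. The argument is standard; see Shamir [23], who proves a bound of the same order when evaluations are unrestricted.

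**Proposition 6.1.** *Let $LR^2=16\eta$ and $\Omega=B(0,R)$, and let the noise be $\mathcal N(0,\sigma^2)$. Consider any method that makes at most $Q\le n^2\sigma^2/(4096\eta^2)$ feasible evaluations. There is an $a\in\Omega$ such that, for $f(x)=\frac L2\|x-a\|^2$, its output $x\in\Omega$ satisfies $\psi(x)\ge f(x)-f^*>\eta$ with probability at least $2/7$.*

*Proof.* Draw $a$ uniformly from $\{\pm R/\sqrt n\}^n$. Changing the sign of $a_i$ changes $f(y)$ by $2LR|y_i|/\sqrt n$. Averaged over $i$, the Kullback–Leibler divergence between the corresponding runs is therefore at most $2L^2R^4Q/(n^2\sigma^2)\le1/8$.

By Pinsker's inequality, the average total variation distance is at most $1/4$. Hence the fraction $\phi$ of indices with $x_ia_i\le0$ has mean at least $3/8$, which implies $\mathbb P(\phi>1/8)\ge2/7$. Finally, $\psi(x)=2(f(x)-f^*)$ and $f(x)-f^*\ge8\eta\phi$. ∎

The proof also gives an expected gap of at least $3\eta$. These problems have $\mu=L$, $f(x_0)-f^*\le32\eta$ and $M^2\le64\mu\eta$. Theorem 5.9 and Corollary 5.12 are thus tight on them, up to logarithms, whenever $\sigma\ge\eta/\sqrt n$.

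Deterministic error behaves differently. Without constraints, differences over a sphere amplify it by a factor of order $\sqrt n$ [15], whereas Theorem 5.9 loses a factor of about $n$. This loss is unavoidable for a method that learns $\Omega$ through projections. The proof hides a spike on a ball, as in lower bounds for computing the diameter of a convex body [3].

**Proposition 6.2.** *Let $L,\epsilon_b>0$ and $n\ge200\ln(8Q+8)$. Consider a randomized method that is given a ball contained in $\Omega$, and learns about the problem only through at most $Q$ projections and evaluations. There is a problem satisfying Assumptions 5.1–5.3, with $f$ linear and $\sigma=0$, on which with probability at least $3/4$ the output $x$ is infeasible or satisfies*
$$\psi(x)\ge\frac{n\,\epsilon_b}{8\ln(8Q+8)}.$$

*Proof.* Put $\nu^2=2\ln(8Q+8)/n\le1/100$, and define $R$ by $\nu^2LR^2=\epsilon_b$. For a uniformly random unit vector $u$, let
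$$\Omega=\operatorname{conv}\big(B(0,\nu R)\cup\{Ru\}\big),\qquad f(y)=-LR\,u^Ty.$$
The oracle reports $0$ when $|f(y)|\le\epsilon_b$, and $f(y)$ otherwise.

Consider a reference run in which the feasible set is $B(0,\nu R)$ and every reported value is zero. For fixed $z$, we have $\mathbb P(|u^Tz|>\nu\|z\|)\le2e^{-n\nu^2/2}$. With probability at least $3/4$, all queries of the reference run, and its output, therefore satisfy $|u^Tz|\le\nu\|z\|$.

If such a point $z$ lies in the ball, then $|f(z)|\le\epsilon_b$. Otherwise, its projection $\pi=\nu Rz/\|z\|$ onto the ball satisfies $(z-\pi)^T(Ru-\pi)\le0$, so that $P_\Omega[z]=\pi$. The actual run thus coincides with the reference run, and a feasible output $x$ lies in the ball.

Taking $p'=Ru-x$ in (2.1) gives
$$\psi(x)\ge LR^2\Big(1-\nu-\tfrac12(1+\nu)^2\Big)\ge\frac{LR^2}4=\frac{\epsilon_b}{4\nu^2}.$$
Averaging shows that some fixed $u$ has the stated property. ∎

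## 7. Final Remarks

For smooth objectives with independent, unbiased noise, the usual noise terms in the evaluation count survive the restriction to feasible points on every convex set, up to logarithms. In the nonconvex case the gradient projection step itself needs no modification. Only the placement and combination of the differences change. Proposition 6.2 shows that this conclusion does not extend to worst-case deterministic error, at least for methods based on projections.

The results are theoretical. The constants and the powers of the logarithms are large, computing (4.1) is costly, and we report no numerical tests. It would be useful to know whether the covariance can be updated cheaply between iterations, and whether a self-calibrated line search like that of [16] can remove the need to know $L$ and $\sigma$.

## Appendix A. Supplementary Proofs

This appendix derives parts 2 and 3 of Lemma 5.4, neither of which is new. The Gaussian inequalities and the symmetrization technique used in Section 5 can be found in [13].

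**Part 2.** Let $X$ be uniform on $K_0$. Milman's bound for the $L_n$-centroid body of an isotropic log-concave measure [17] states that
$$\mathbb E_G\big(\mathbb E_X|G^TX|^n\big)^{1/n}\le Cn\ln^2(n+1).$$
Fix $z$, and let $y_0$ maximize $|z^Ty|$ over $K_0$, with value $h$. The set $\frac34y_0+\frac14K_0\subset K_0$ has probability $4^{-n}$, and $|z^Ty|\ge h/2$ on it. Hence $h\le8(\mathbb E|z^TX|^n)^{1/n}$, which proves part 2.

**Part 3.** We follow the stochastic localization approach of Bizeul and Klartag [2]. By [5, 14], there is a process of log-concave probability measures on $K_0$, starting from the uniform measure, whose mean $a_t$ and covariance $A_t$ satisfy
$$da_t=A_t\,dB_t,\qquad dA_t=\sum_iT_{i,t}\,dB_{i,t}-A_t^2\,dt.$$
Here $B_t$ is a Brownian motion, and $T_{i,t}=\mathbb E[Y_iYY^T]$, where $Y$ is a centered sample from the measure at time $t$. By Klartag's theorem [12], this measure has Poincaré constant at most $P\|A_t\|$, where $P=C\ln(n+2)\ge1$.

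For a unit vector $u$, let $V=\mathbb E[(u^TY)YY^T]$. Then $u^T(\sum_iT_{i,t}^2)u=\|V\|_F^2$. The Cauchy–Schwarz and Poincaré inequalities give
$$\|V\|_F^2=\mathbb E[(u^TY)(Y^TVY)]\le\|A_t\|^{1/2}\big(4P\|A_t\|^2\|V\|_F^2\big)^{1/2}.$$
Thus $\sum_iT_{i,t}^2\preceq4P\|A_t\|^3I$.

Let $\zeta$ be the first time at which $\|A_t-I\|=\frac12$, and let $Q_t$ be the martingale part of $A_{t\wedge\zeta}-I$. Before time $\zeta$ we have $\sum_iT_{i,t}^2\preceq14PI$. The second derivative of $\operatorname{tr}e^{\lambda Q}$ in a symmetric direction $H$ is at most $\lambda^2\operatorname{tr}(e^{\lambda Q}H^2)$. Itô's formula therefore gives
$$\mathbb E\operatorname{tr}e^{\lambda Q_t}\le ne^{7P\lambda^2t}\qquad(\lambda\in\mathbb R).$$

Put $t_0=1/(448P\ln(2n^2))\le1/9$. Up to time $t_0\wedge\zeta$, the drift changes $A_t$ by at most $1/4$ in norm. Hence $\zeta\le t_0$ implies $\|Q_{t_0}\|\ge1/4$. Taking $\lambda=\pm1/(56Pt_0)$, we obtain
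$$\mathbb P(\zeta\le t_0)\le2ne^{-1/(448Pt_0)}=1/n.$$

Let $\bar A_t$ equal $A_t$ up to time $\zeta$ and $I$ afterwards, and put $X_t=\int_0^t\bar A_s\,dB_s$. The function
$$F(t,y)=\mathbb E\rho\big(y+\tfrac12\sqrt{t_0-t}\,G\big)$$
is convex and Lipschitz in $y$. The process $F(t,X_t)$ has drift $\frac12\operatorname{tr}[(\bar A_t^2-\frac14I)\nabla^2F]\ge0$. Therefore $\frac12\sqrt{t_0}\,\mathbb E\rho(G)\le\mathbb E\rho(X_{t_0})$.

Finally, $X_{t_0\wedge\zeta}=a_{t_0\wedge\zeta}$ lies in $K_0$, and
$$\mathbb E\|X_{t_0}-X_{t_0\wedge\zeta}\|^2\le nt_0\,\mathbb P(\zeta\le t_0)\le1.$$
Since $\rho$ is 1-Lipschitz, $\mathbb E\rho(X_{t_0})\le2$. We conclude that $\mathbb E\rho(G)\le4/\sqrt{t_0}\le C\ln(n+2)$. ∎
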